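# An Unbiased Estimate of Out-of-Sample Prediction Error for Nonlinear and Interpolating Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's unbiased risk estimate measures the in-sample error of any sufficiently smooth regression procedure. We derive its out-of-sample counterpart for linear models with independent errors and a known, smooth, positive covariate density. Under weak differentiability and integrability conditions, the estimate is exactly unbiased at every sample size and in every dimension. The procedure may be nonlinear and may interpolate, and the error density and variance may be unknown.

For normal covariates we also derive a second-moment identity that controls the distance from the realized error of the fitted model. With normal covariates and errors, we use the estimate to aggregate $K$ subset regressions, including interpolating ones, without splitting the sample. The aggregate is within order $(\log K)/n$ of the best of these fits, provided the covariance is well conditioned, $\log K$ is at most a small multiple of $n$, and the comparison omits $O(\log K)$ model sizes just below the interpolation threshold. Finally, we show that no general unbiased estimate exists if the mean function is unrestricted, or if the covariance is unknown and the dimension exceeds $n$.

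## 1 Introduction

The classical theory of prediction error rests on two identities. Efron (2004) expresses the optimism of the training error as a sum of covariances. Stein (1981) turns that sum into the expectation of an observable divergence. Together they give a measure of complexity and an unbiased risk estimate for nonlinear procedures. Both concern prediction at the training covariates, so they assign the same complexity to all interpolating models.

Luan, Lee and Zhu (2021) addressed this defect for linear procedures through their predictive model degrees of freedom, which account for the variance part of the out-of-sample optimism. The remaining part, the excess bias, is harder to estimate. They obtain an unbiased risk estimate for ordinary least squares with normal covariates, related to the criterion of Breiman and Freedman (1983). In other cases they use a leave-one-out approximation, as do Rosset and Tibshirani (2020). Patil, Du and Tibshirani (2024) define Random-X degrees of freedom for nonlinear procedures and suggest estimating them by cross validation. However, leave-one-out cross validation is unbiased for sample size $n-1$, and one observation can change the risk greatly near the interpolation threshold.

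Consistent risk estimates are available for particular families, including the lasso (Bayati, Erdogdu and Montanari, 2013), ridge regression (Patil et al., 2021), convex M-estimators (Bellec, 2023) and first-order algorithms (Bellec and Tan, 2024). These estimates are approximate, and they use the structure of the procedure. Luo and Barber (2024), Gastpar et al. (2024) and Feldman et al. (2026) study what can be learned about the risk of general algorithms. To our knowledge, no exact out-of-sample analogue of Stein's identity has been available for general procedures, even in the normal linear model.

In this work we give such an identity for linear models with a known covariate density. Its simplest case concerns covariates distributed as $\mathcal N(0,\Sigma)$ and a smooth estimator $\hat\beta$ that scales with the response vector $y$. In that case,

$$
\frac{\|y\|^2}{n}+\hat\beta^\top\Sigma\hat\beta-\frac{2}{n+1}\left\{y^\top X\hat\beta-\sum_{i=1}^n y_i\,\mathrm{tr}\Big(\Sigma\,\frac{\partial\hat\beta}{\partial x_i}\Big)\right\}
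$$

is exactly unbiased for the out-of-sample error, under mild moment conditions. The formula does not involve the error variance, and the number of variables may exceed $n$.

The proof integrates by parts in the covariates, a device used in average derivative estimation (Stoker, 1986) and by Bellec (2023), which is the closest earlier work. This operation produces terms that contain the unknown coefficient vector. Our new step is to choose a vector field for which those terms add up to exactly the unknown part of the prediction error.

We then turn to the choice among least squares models on both sides of the interpolation threshold. For in-sample error, linear smoothers can be aggregated at a cost of order $(\log K)/n$ without sample splitting (Leung and Barron, 2006; Bellec, 2018). For out-of-sample error, this rate is known for candidates that are independent of the data used to combine them (Tsybakov, 2003; Lecué and Rigollet, 2014). Leeb (2008) treats full-sample ordinary least squares fits at a slower rate. For normal covariates with known covariance, and a response that depends on a few linear combinations of them, we obtain the fast rate for full-sample fits, with leading constant one.

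The paper is organized as follows. Section 2 fixes the setting. Section 3 presents the estimate and examples, and Section 4 studies its accuracy. Section 5 treats aggregation. Section 6 examines the role of the assumptions, and Section 7 concludes. Most proofs are in the appendix.

## 2 Optimism and Risk Estimation

The training data are $X=(x_1,\dots,x_n)^\top\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. Unless stated otherwise, we assume the following.

- **A0.** $y_i=x_i^\top\beta+\varepsilon_i$, with $\beta\in\mathbb R^d$ unknown.
- **A1.** The $x_i$ are i.i.d. with mean zero, covariance $\Sigma$, and a known, positive, continuously differentiable density $f$.
- **A2.** The $\varepsilon_i$ are i.i.d. with mean zero, finite variance $\sigma_\varepsilon^2$, and an unknown density.
- **A3.** $X$ and $\varepsilon$ are independent.

No relation between $n$ and $d$ is assumed. Write $\psi=-\nabla\log f$, $\sigma_y^2=\mathrm E y_1^2$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

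Let $(x_*,y_*)$ be an independent observation, and let $\hat\mu_*$ be the prediction of a fitted model at $x_*$. The realized and expected out-of-sample errors are

$$
\mathrm{ErrR}_{X,y}=\mathrm E[(y_*-\hat\mu_*)^2\mid X,y],\qquad \mathrm{ErrR}=\mathrm E(\mathrm{ErrR}_{X,y}).
$$

The training error is $\mathrm{ErrT}_{X,y}=n^{-1}\sum_i(y_i-\hat\mu_i)^2$. For normal errors, Stein's estimate of the in-sample error adds $2\sigma_\varepsilon^2n^{-1}\sum_i\partial\hat\mu_i/\partial y_i$ to it.

For a linear procedure with hat matrix $H$ and prediction $\hat\mu_*=h_*^\top y$, Luan, Lee and Zhu (2021) define

$$
\mathrm{df_R}=\mathrm{tr}(H)-\tfrac12\mathrm{tr}(H^\top H)+\tfrac n2\,\mathrm E(\|h_*\|^2\mid X). \tag{2.1}
$$

They show that the expected optimism given $X$ is $\Delta B_X+2\sigma_\varepsilon^2\mathrm{df_R}/n$, where $\Delta B_X$ is the excess bias.

We use a different decomposition, which applies to any procedure. Put

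$$
b(X,y)=\mathrm E(x_*\hat\mu_*\mid X,y)\in\mathbb R^d .
$$

Then

$$
\mathrm{ErrR}_{X,y}=\sigma_y^2+\mathrm E(\hat\mu_*^2\mid X,y)-2\beta^\top b(X,y). \tag{2.2}
$$

The first term is estimated without bias by $\|y\|^2/n$. The second term and the vector $b$ can be computed, because $f$ is known. It remains to estimate the inner product of $\beta$ with a vector that depends on the data.

## 3 The Unbiased Estimate

For a measurable map $\phi:\mathbb R^{n\times d}\times\mathbb R^n\to\mathbb R^d$, define

$$
\bar\phi(X,y)=\int_0^1t^{n-1}\phi(X,ty)\,dt,\qquad
\mathcal S\phi=\sum_{i=1}^n y_i\big\{\psi(x_i)^\top\bar\phi-\mathrm{div}_{x_i}\bar\phi\big\}. \tag{3.1}
$$

Derivatives in $x_i$ are taken with $y$ held fixed, so $\mathcal S\phi$ is a statistic.

We call $\phi$ *regular* if the following hold:

- The integral in (3.1) converges absolutely almost everywhere.
- $\bar\phi$ belongs to $W^{1,1}_{\rm loc}$, meaning that it and its weak first derivatives are locally integrable.
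- $\|\phi\|$, $\|y\|\|\bar\phi\|$ and $|\mathcal S\phi|$ have finite expectations.

The first two conditions hold for every locally Lipschitz map.

**Lemma 3.1.** *Under A0–A3, every regular $\phi$ satisfies $\mathrm E(\beta^\top\phi)=\mathrm E(\mathcal S\phi)$.*

**Theorem 3.1.** *Assume A0–A3. For any procedure such that $\mathrm E\hat\mu_*^2<\infty$ and $b$ is regular, the statistic*

$$
\widehat{\mathrm{ErrR}}=\frac{\|y\|^2}{n}+\mathrm E(\hat\mu_*^2\mid X,y)-2\,\mathcal Sb \tag{3.2}
$$

*satisfies $\mathrm E(\widehat{\mathrm{ErrR}})=\mathrm{ErrR}$.*

*Proof.* Take expectations in (2.2) and apply Lemma 3.1. ∎

The prediction may be nonlinear in both $y$ and $x_*$. The expectation in the theorem is over both $X$ and $y$.

### 3.1 Properties

Call a procedure *scale equivariant* if multiplying $y$ by $t>0$ multiplies its predictions by $t$. This includes every linear procedure. For such procedures $\bar b=b/(n+1)$, and the integral in (3.1) disappears.

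For a linear predictor $\hat\mu_*=x_*^\top\hat\beta$, define the $d\times d$ matrix $J$ by

$$
J_{jl}=\sum_{i=1}^ny_i\frac{\partial\hat\beta_j}{\partial x_{il}} .
$$

Here $b=\Sigma\hat\beta$. For normal covariates $\psi(x)=\Sigma^{-1}x$, and substitution gives the following form.

**Proposition 3.1.** *If $x_i\sim\mathcal N(0,\Sigma)$ and $\hat\beta$ is scale equivariant, then (3.2) equals*

$$
\widehat{\mathrm{ErrR}}=\frac{\|y\|^2}{n}+\|\hat\beta\|_\Sigma^2-\frac2{n+1}\big\{y^\top X\hat\beta-\mathrm{tr}(\Sigma J)\big\}. \tag{3.3}
$$

**Remark 3.1 (Interpretation).** We have

$$
\mathrm{tr}(\Sigma J)=\mathrm E\Big[\frac{d}{d\tau}\,x_*^\top\hat\beta(X+\tau yx_*^\top,y)\Big|_{\tau=0}\ \Big|\ X,y\Big].
$$

This is the sensitivity of the prediction at $x_*$ when each training point moves in the direction $x_*$ in proportion to its response. It takes the place of the sensitivity to $y$ in Stein's formula.

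**Remark 3.2 (Connection to $\mathrm{df_R}$).** With $\hat\Sigma=X^\top X/n$, the estimated optimism in Proposition 3.1 is

$$
\widehat{\mathrm{ErrR}}-\mathrm{ErrT}_{X,y}=\frac{2\,\mathrm{tr}(\Sigma J)}{n+1}+\hat\beta^\top(\Sigma-\hat\Sigma)\hat\beta+\frac{2\,y^\top X\hat\beta}{n(n+1)} .
$$

Like (2.1), it combines a trace with a contrast between out-of-sample and in-sample second moments. For a linear procedure with $\sigma_\varepsilon^2$ known, subtracting $2\sigma_\varepsilon^2\mathrm{df_R}/n$ gives an unbiased estimate of $\mathrm E(\Delta B_X)$.

### 3.2 Examples

In both examples $x_i\sim\mathcal N(0,\Sigma)$, and $r=y-X\hat\beta$ is the residual vector. Details are in Appendix B.

**Example 3.1 (Ridge regression and least squares).** Fix $W\in\mathbb R^{d\times p}$ of full column rank. For $\lambda>0$, let

$$
A=W(W^\top X^\top XW+\lambda I)^{-1}W^\top,\qquad \hat\beta=AX^\top y,\qquad T=(y^\top r)A. \tag{3.4}
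$$

For $\lambda=0$, define $\hat\beta$ and $T$ as the limits as $\lambda\downarrow0$. Then $J=T-\hat\beta\hat\beta^\top$, and

$$
\widehat{\mathrm{ErrR}}=\frac{n-1}{n+1}\Big(\|\hat\beta\|_\Sigma^2-\frac{\|y\|^2}n\Big)+\frac2{n+1}\big\{y^\top r+\mathrm{tr}(\Sigma T)\big\}. \tag{3.5}
$$

This estimate is unbiased whenever $\lambda>0$ or $|n-p|\ge2$.

If $W$ selects a subset $S$ of the variables and $\lambda=0$, the fit is ordinary or minimum-norm least squares. The matrix $T$ then vanishes outside the block

$$
T_{SS}=\begin{cases}\|r\|^2(X_S^\top X_S)^{-1},&p<n,\\[2pt] \|\hat\beta\|^2(I-X_S^+X_S),&p\ge n.\end{cases} \tag{3.6}
$$

For $p<n$, the expression in braces in (3.5) equals $(n-p+2\,\mathrm{df_R})\,\mathrm{ErrT}_{X,y}$. For $p\ge n+2$, we obtain an exact $C_p$-type criterion for the minimum-norm interpolant. It allows arbitrary $\Sigma$ and omitted variables.

**Example 3.2 (Elastic net).** Let $\hat\beta_\alpha$ minimize

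$$
\tfrac12\|y-Xv\|^2+\tfrac{n\eta}2\|v\|^2+\alpha\|v\|_1,\qquad \eta>0.
$$

Let $A$ equal $(X_S^\top X_S+n\eta I)^{-1}$ on the support $S$ of $\hat\beta_\alpha$, and zero elsewhere. Put

$$
c(\alpha)=y^\top X\hat\beta_\alpha-(y^\top r)\,\mathrm{tr}(\Sigma A)+\hat\beta_\alpha^\top\Sigma AX^\top y .
$$

Then

$$
\widehat{\mathrm{ErrR}}=\frac{\|y\|^2}n+\|\hat\beta_\alpha\|_\Sigma^2-2\int_0^1t^n\,c(\alpha/t)\,dt
$$

is unbiased for every $n$ and $d$. It uses only the regularization path on the original data.

## 4 Accuracy for the Realized Error

Unbiasedness concerns an average over training sets. We now compare the estimate with the error of the model actually fitted. In this section $x_i\sim\mathcal N(0,I)$; a known nonsingular covariance reduces to this case by whitening. By (2.2) and (3.2),

$$
\widehat{\mathrm{ErrR}}-\mathrm{ErrR}_{X,y}=\Big(\frac{\|y\|^2}n-\sigma_y^2\Big)-2(\mathcal Sb-\beta^\top b). \tag{4.1}
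$$

The first term is the same for all procedures and cancels in comparisons. The mean square of the second has an exact expression. Write

$$
J_{jl}=\sum_iy_i\frac{\partial b_j}{\partial x_{il}},\qquad \tilde J_{jl}=\sum_iy_i\frac{\partial\bar b_j}{\partial x_{il}} .
$$

**Theorem 4.1.** *Assume the conditions of Theorem 3.1 with $x_i\sim\mathcal N(0,I)$. Regard $U=y\bar b^\top$ as a function of $(X,\varepsilon)$, and suppose that $U$ and its derivatives in $X$ are square integrable. Then*

$$
\mathrm E(\mathcal Sb-\beta^\top b)^2=\mathrm E\Big[\|y\|^2\|\bar b\|^2+(n-1)(\beta^\top\bar b)^2+\mathrm{tr}\Big\{\big(\tilde J+(b-(n-1)\bar b)\beta^\top\big)^2\Big\}\Big].
$$

**Corollary 4.1.** *Suppose in addition that $\mathrm Ey_1^4<\infty$, that $b$ is locally Lipschitz, and that almost everywhere*

$$
\|b\|+\Big\|\sum_iy_i\frac{\partial b}{\partial y_i}\Big\|\le L\frac{\|y\|}{\sqrt n},\qquad \|J\|\le L\frac{\|y\|^2}n .
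$$

*Then*

$$
\mathrm E\big(\widehat{\mathrm{ErrR}}-\mathrm{ErrR}_{X,y}\big)^2\le \mathrm E(y_1^4)\Big\{\frac2n+16L^2\Big(\frac1n+\frac d{n^2}\Big)\Big\}.
$$

Suppose that $L$ and $\mathrm Ey_1^4$ stay bounded. Then the estimate is root-$n$ accurate when $d=O(n)$ and consistent when $d=o(n^2)$. The procedure need not solve an optimization problem. The elastic net satisfies the bounds with $L=2\max(\eta^{-1/2},\eta^{-1})$ for every $\alpha$, with no sparsity assumption on $\beta$.

## 5 Aggregation of Least Squares Models

Let $\hat\beta_1,\dots,\hat\beta_K$ be fits of the form (3.4), with fixed $W_k$ and $\lambda_k\ge0$, all computed from the full sample. We allow the null model, for which $\hat\beta=0$ and $T=0$. Define the observable quantities

$$
N_k=T_k+\hat\beta_k\hat\beta_k^\top,\qquad \omega_k=\|\Sigma^{1/2}N_k\Sigma^{1/2}\|.
$$

For $\theta$ in the probability simplex, put $\hat\beta_\theta=\sum_k\theta_k\hat\beta_k$. Let $\widehat{\mathrm{ErrR}}(\theta)$ be the statistic (3.3) for $\hat\beta_\theta$ with $\theta$ held fixed, and let $\widehat{\mathrm{ErrR}}_k$ be its value for $\hat\beta_k$.

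Fix $\delta\in(0,1)$ and set $\ell=9+\log(K^2/\delta)$. Let $\hat\theta$ minimize the convex quadratic function

$$
Q(\theta)=\frac12\widehat{\mathrm{ErrR}}(\theta)+\frac12\sum_k\theta_k\widehat{\mathrm{ErrR}}_k+\sum_k\theta_k\frac{4\|\hat\beta_k\|_\Sigma^2+410\,\ell\,\omega_k}{n+1}. \tag{5.1}
$$

The form of this criterion is the $Q$-aggregation of Dai, Rigollet and Zhang (2012), which Bellec (2018) applied to Fixed-X linear smoothers.

Whitening maps the family (3.4) to itself and leaves $Q$ unchanged, so we state the result for $\Sigma=I$. The mean function need not be linear in this theorem.

**Theorem 5.1.** *Let $(x_i,y_i)$ be i.i.d. with $x_i\sim\mathcal N(0,I)$ and $\mathrm Ey_i^2<\infty$. Suppose that $y_i$ has a conditional density given $x_i$ that depends only on $\Pi x_i$, where $\Pi$ is an unknown orthogonal projection of rank $s$. Then, with probability at least $1-\delta$,*

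$$
\mathrm{ErrR}_{X,y}(\hat\beta_{\hat\theta})\le\min_k\Big\{\mathrm{ErrR}_{X,y}(\hat\beta_k)+\frac{(820\ell+2s)\,\omega_k}{n+1}\Big\}+\frac{81\,\ell\,\|y\|^2}{(n+1)^2}+4\zeta^2 .
$$

*Here $\zeta=\|\Pi X^\top y/(n+1)-\mathrm E(x_1y_1)\|$ does not depend on the candidates, and $\mathrm E\zeta^2\le \mathrm E(y_1^2\|\Pi x_1\|^2)/n$.*

The proof conditions on the responses, as in inverse regression (Li, 1991). After a further conditioning, each candidate is a random scalar multiple of a fixed linear smoother in a normal means problem.

For subset regression the remainder has a simple bound.

**Corollary 5.1.** *Assume A0–A3 with normal errors and $x_i\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has condition number $\kappa$. Let the candidates be ordinary or minimum-norm least squares fits on fixed subsets of sizes $p_1,\dots,p_K$, including the empty subset. If $\ell\le n/16$, then with probability at least $1-2\delta$,*

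$$
\mathrm{ErrR}_{X,y}(\hat\beta_{\hat\theta})\le\min_{k:\ p_k\notin(n-\ell,\,n)}\mathrm{ErrR}_{X,y}(\hat\beta_k)+C\kappa\,\sigma_y^2\,\frac{\ell}{n},
$$

*where $C$ is a universal constant.*

A fixed ordering of the variables gives $K=d+1$ nested models. Outside the omitted window, the aggregate therefore comes within order $(\log d)/n$ of the lowest point on the realized double descent curve. This holds whichever side of the threshold contains that point.

**Remark 5.1 (The order of the remainder).** The usual lower bound for aggregation (Tsybakov, 2003) applies to these candidates. Take $\Sigma=I$, $d\ge16$, and the models with at most one variable. Let $\beta=ae_j$, where $e_j$ is a coordinate vector and $a^2=\sigma_\varepsilon^2(\log d)/(4n)$.

The pairwise Kullback–Leibler divergences between these $d$ models equal $(\log d)/4$. By Fano's inequality, any predictor has excess error at least $a^2/2$ with probability at least $1/2$, for some $j$. The correct one-variable fit has excess error $O_P(\sigma_\varepsilon^2/n)$. Hence the order $(\log K)/n$ cannot be improved.

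## 6 The Role of the Assumptions

Theorem 3.1 uses a linear mean and errors that are independent of the covariates. For linear predictors, the bias caused by smooth departures from this model is controlled by the predictive model degrees of freedom.

**Theorem 6.1.** *Let $x_i\sim\mathcal N(0,I)$ and $y_i=\mu(x_i)+\sigma(x_i)\varepsilon_i$, where A2 and A3 hold, $\mu$ and $\sigma>0$ are continuously differentiable, and $\mathrm Ey_1^2<\infty$. Put*

$$
g_i=\nabla\mu(x_i)+\varepsilon_i\nabla\sigma(x_i),\qquad V_0=\mathrm E\|g_1-\mathrm Eg_1\|^2,\qquad V_1=\mathrm E\big(y_1^2\|g_1-\mathrm Eg_1\|^2\big).
$$

*Let $\hat\beta\in W^{1,1}_{\rm loc}$ be scale equivariant. Suppose that (3.3) is integrable and that the four moments in the following bound are finite. Then*

$$
\big|\mathrm E(\widehat{\mathrm{ErrR}})-\mathrm{ErrR}\big|\le\frac2{\sqrt n}\Big\{\big(V_0\,\mathrm E\|\hat\beta\|^2\big)^{1/2}+\big(V_1\,\mathrm E\|\partial\hat\beta/\partial y\|_F^2\big)^{1/2}\Big\}.
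$$

For a linear procedure, $\|\partial\hat\beta/\partial y\|_F^2=\mathrm E(\|h_*\|^2\mid X)$. For the fits in Example 3.1, $H$ is symmetric with eigenvalues in $[0,1]$, so (2.1) bounds this quantity by $2\,\mathrm{df_R}/n$. The dimension does not appear explicitly in the bound.

Exact unbiasedness, on the other hand, cannot be extended to an unrestricted mean function or an unknown covariance.

**Theorem 6.2.** *Let the errors be $\mathcal N(0,1)$ and independent of $X$, and fix $n\ge1$.*

*(a) Let $x_i\sim\mathcal N(0,1)$ and $y_i=\mu(x_i)+\varepsilon_i$. There is a polynomial estimator $\hat\beta$ for which no statistic of finite variance is unbiased for $\mathrm{ErrR}$ under all bounded smooth $\mu$.*

*(b) Let $d>n$, $\beta=0$ and $x_i\sim\mathcal N(0,\Sigma)$. There is a polynomial estimator $\hat\beta$ for which no statistic is unbiased for $\mathrm{ErrR}$ under all positive definite $\Sigma$.*

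## 7 Conclusion and Discussion

In a linear model with a known covariate density, the out-of-sample error has an exact unbiased estimate for the same kind of procedures that Stein's formula covers in sample. The integration by parts uses the randomness of the covariates, which is why the error distribution can remain unknown. For normal covariates, the estimate also yields a sharp oracle inequality across the interpolation threshold.

Several limitations remain. Like Stein's formula, Theorem 3.1 does not cover procedures with jumps, such as best subset selection, and the estimate is not constrained to be positive. Our error bounds scale with the response rather than the noise, so they are less informative at high signal-to-noise ratios. The constant in (5.1) comes from the proof and has not been tuned for practice. Finally, Theorem 6.2(b) rules out only exact unbiasedness. We do not know whether Corollary 5.1 can be attained without knowledge of $\Sigma$.

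## Appendix A. Proofs

We use three standard facts about a standard normal vector $g$ and an $n\times p$ standard normal matrix $Z$.

**(F1)** If a vector field $F$ and its weak derivative are square integrable under the law of $g$, then

$$
\mathrm E(g^\top F-\mathrm{div}F)^2=\mathrm E\big[\|F\|^2+\mathrm{tr}\{(\nabla F)^2\}\big]
$$

(Bellec and Zhang, 2021).

**(F2)** For a symmetric matrix $\Delta$, with probability at least $1-2e^{-\ell}$,

$$
|g^\top\Delta g-\mathrm{tr}\Delta|\le2\sqrt\ell\,\|\Delta\|_F+2\ell\|\Delta\|.
$$

Each of the bounds $\chi^2_m\le m+2\sqrt{m\ell}+2\ell$ and $\chi_m^2\ge m-2\sqrt{m\ell}$ fails with probability at most $e^{-\ell}$. These are the sub-gamma inequalities for weighted chi-squared sums (Boucheron, Lugosi and Massart, 2013, Chapter 2).

**(F3)** With $q=|n-p|+1$ and $a\ge1$,

$$
\mathrm P\Big(\|Z^+\|\ge a\,e\sqrt{\max(n,p)}\,/q\Big)\le a^{-q}.
$$

See Halko, Martinsson and Tropp (2011, Proposition A.3). When $\min(n,p)=1$, this follows from the Chernoff bound for $\chi_q^2$.

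### A.1 Proof of Lemma 3.1

For a field $U:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ in $W^{1,1}_{\rm loc}$, put

$$
\mathcal D(U)=\sum_{i,j}\Big\{\psi_j(x_i)U_{ij}-\frac{\partial U_{ij}}{\partial x_{ij}}\Big\}.
$$

If $\|U(X)\|_F$ and $|\mathcal D(U)|$ have finite expectations, then

$$
\mathrm E\,\mathcal D(U)=0. \tag{A.1}
$$

To see this, let $f_n(X)=\prod_if(x_i)$, so that $\mathrm{div}(f_nU)=-f_n\mathcal D(U)$. Test this equation against $\chi(X/R)$, where $\chi$ is smooth, compactly supported and equal to one near zero. The gradient of the test function is $O(1/R)$, so letting $R\to\infty$ gives (A.1).

Next, for $a>0$,

$$
a^n\bar\phi(X,ay)=\int_0^at^{n-1}\phi(X,ty)\,dt .
$$

The weak radial derivative agrees with the classical derivative along almost every ray. Differentiating in $a$ therefore gives

$$
n\bar\phi+\sum_iy_i\frac{\partial\bar\phi}{\partial y_i}=\phi\quad\text{almost everywhere}. \tag{A.2}
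$$

Now fix $\varepsilon$ and consider the field

$$
U(X)=y\,\bar\phi(X,y)^\top,\qquad y=X\beta+\varepsilon .
$$

The change of variables $(X,\varepsilon)\mapsto(X,y)$ is linear and invertible. By Fubini's theorem, $U\in W^{1,1}_{\rm loc}$ for almost every $\varepsilon$, with derivatives given by the chain rule. Using (A.2),

$$
\mathrm{div}\,U=\sum_{i,j}\Big(\beta_j\bar\phi_j+y_i\frac{\partial\bar\phi_j}{\partial x_{ij}}+y_i\beta_j\frac{\partial\bar\phi_j}{\partial y_i}\Big)=\beta^\top\phi+\sum_iy_i\,\mathrm{div}_{x_i}\bar\phi .
$$

Hence

$$
\mathcal D(U)=\mathcal S\phi-\beta^\top\phi. \tag{A.3}
$$

The exceptional values of $\varepsilon$ have probability zero, since $\varepsilon$ has a density. By regularity and A3, we may apply (A.1) conditionally on $\varepsilon$. Averaging over $\varepsilon$ proves the lemma. ∎

### A.2 Proofs of Theorem 4.1 and Corollary 4.1

Let $D_{kl}=\partial/\partial x_{kl}+\beta_l\,\partial/\partial y_k$, the derivative in $x_{kl}$ with $\varepsilon$ fixed. For $U=y\bar b^\top$,

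$$
D_{kl}U_{ij}=1_{\{i=k\}}\beta_l\bar b_j+y_iD_{kl}\bar b_j .
$$

Define $\Gamma_{jl}=\sum_ky_kD_{kl}\bar b_j$. By (A.2), $\Gamma=\tilde J+(b-n\bar b)\beta^\top$. Expanding the product gives

$$
\begin{aligned}
\sum_{i,j,k,l}D_{kl}U_{ij}\,D_{ij}U_{kl}&=n(\beta^\top\bar b)^2+2\beta^\top\Gamma\bar b+\mathrm{tr}(\Gamma^2)\\
&=(n-1)(\beta^\top\bar b)^2+\mathrm{tr}\{(\Gamma+\bar b\beta^\top)^2\}.
\end{aligned}
$$

Also $\|U\|_F^2=\|y\|^2\|\bar b\|^2$. The theorem follows from (A.3) and (F1), applied conditionally on $\varepsilon$.

For the corollary, put $\varrho=\|y\|/\sqrt n$. We have

$$
b-(n-1)\bar b=\bar b+\sum_iy_i\frac{\partial\bar b}{\partial y_i},\qquad \tilde J=\int_0^1t^{n-2}J(X,ty)\,dt .
$$

Integrating the assumed bounds along rays yields

$$
\max\{\|\bar b\|,\ \|b-(n-1)\bar b\|\}\le\frac{L\varrho}{n+1},\qquad \|\tilde J\|_F\le\frac{\sqrt d\,L\varrho^2}{n+1}.
$$

Since $\mathrm{tr}(M^2)\le\|M\|_F^2$ for any square matrix $M$, the theorem gives

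$$
\mathrm E(\mathcal Sb-\beta^\top b)^2\le\frac{L^2}{(n+1)^2}\,\mathrm E\big[(n+2d)\varrho^4+(n+1)\|\beta\|^2\varrho^2\big].
$$

Both $\mathrm E\varrho^4$ and $\|\beta\|^2\mathrm E\varrho^2$ are at most $\mathrm Ey_1^4$. The right side is therefore at most $2L^2\mathrm E(y_1^4)(1/n+d/n^2)$. The first term of (4.1) has mean square at most $\mathrm Ey_1^4/n$, and the corollary follows. ∎

### A.3 Proof of Theorem 5.1

Put $u=y/\|y\|$ and $G=(I-uu^\top)X$.

**Lemma A.1.** *Almost surely, each candidate satisfies $NX^\top y=\|y\|^2\hat\beta$. Moreover, $N$ is a nonnegative scalar multiple of a positive semidefinite matrix $B$ that depends on the data only through $G$.*

*Proof.* The claim is trivial for the null model. Otherwise let $z=X^\top u$, so that $X^\top X=G^\top G+zz^\top$. For $\lambda>0$, set

$$
B_\lambda=W(W^\top G^\top GW+\lambda I)^{-1}W^\top,\qquad a_\lambda=1+z^\top B_\lambda z .
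$$

The Sherman–Morrison formula gives $A=B_\lambda-B_\lambda zz^\top B_\lambda/a_\lambda$. Consequently,

$$
\hat\beta=\frac{\|y\|B_\lambda z}{a_\lambda},\qquad y^\top r=\frac{\|y\|^2}{a_\lambda},\qquad N=\frac{\|y\|^2B_\lambda}{a_\lambda}.
$$

This proves the claim for $\lambda>0$.

Now let $\lambda\downarrow0$. The matrix $XW$ has full rank almost surely. If $p<n$, then $y$ lies outside its column space almost surely, because $y$ has a conditional density. Thus $GW$ has full column rank, and $B_\lambda$ converges.

If $p\ge n$, let $P_0$ be the orthogonal projection onto $\ker(GW)$. Then

$$
\lambda B_\lambda\to WP_0W^\top,\qquad \lambda a_\lambda\to\|P_0W^\top z\|^2 .
$$

The kernel of $GW$ has dimension at least $p-n+1$, while that of $XW$ has dimension $p-n$. So some $v\in\ker(GW)$ satisfies $0\ne XWv=u\,z^\top Wv$, and the second limit is positive. The claim follows with $B=WP_0W^\top$. ∎

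The scalar multiples depend on $z$. The next lemma handles this dependence through a bound that is uniform over a plane of matrices.

**Lemma A.2.** *Let $\xi\sim\mathcal N(0,P)$, where $P$ is an orthogonal projection. Fix a vector $m$ and a linear space $\mathcal M$ of symmetric matrices of dimension at most two. Put*

$$
\Lambda(\Delta)=\xi^\top\Delta(m+\xi)-\mathrm{tr}(P\Delta),\qquad R(\Delta)=\|\Delta(m+\xi)\|.
$$

*For $\ell\ge1$, with probability at least $1-e^{9-\ell}$,*

$$
2\Lambda(\Delta)-\tfrac14R(\Delta)^2\le81\ell+410\,\ell\,\|\Delta\|\quad\text{for all }\Delta\in\mathcal M .
$$

*Proof.* Define a seminorm and a norm by

$$
\rho(\Delta)=(\|\Delta m\|^2+\|\Delta P\|_F^2)^{1/2},\qquad \|\Delta\|_\circ=\rho(\Delta)+48\sqrt\ell\,\|\Delta\|.
$$

Fix $\Delta$. Then $\mathrm ER^2=\rho^2$, and $R$ is a $\|\Delta\|$-Lipschitz function of a standard normal vector. The Gaussian Poincaré inequality gives $0\le\rho-\mathrm ER\le\|\Delta\|$. By Gaussian concentration, with probability at least $1-2e^{-\ell}$,

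$$
|R(\Delta)-\rho(\Delta)|\le3\sqrt\ell\,\|\Delta\|\le\|\Delta\|_\circ/16. \tag{A.4}
$$

Apply (F2) to $P\Delta P$ and the normal tail bound to $\xi^\top\Delta m$. With probability at least $1-4e^{-\ell}$,

$$
|\Lambda(\Delta)|\le3\sqrt\ell\,\rho(\Delta)+2\ell\|\Delta\|\le3\sqrt\ell\,\|\Delta\|_\circ. \tag{A.5}
$$

The unit sphere of $(\mathcal M,\|\cdot\|_\circ)$ has a $1/16$-net with at most $33^2$ points. Since $6\cdot33^2<e^9$, both (A.4) and (A.5) hold on the whole net with the stated probability. We work on this event.

Both $R$ and $|\Lambda|$ are seminorms, so their suprema on the sphere are at most $16/15$ times their maxima on the net. Hence, throughout $\mathcal M$,

$$
R(\Delta)\le\tfrac{17}{15}\|\Delta\|_\circ,\qquad |\Lambda(\Delta)|\le\tfrac{16}5\sqrt\ell\,\|\Delta\|_\circ .
$$

Comparison with the nearest net point gives

$$
\rho(\Delta)-R(\Delta)\le\big(\tfrac1{16}+\tfrac1{16}+\tfrac{17}{240}\big)\|\Delta\|_\circ\le\tfrac14\|\Delta\|_\circ .
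$$

Therefore $\|\Delta\|_\circ\le\frac43R(\Delta)+64\sqrt\ell\,\|\Delta\|$, and so $2\Lambda\le9\sqrt\ell\,R+410\,\ell\|\Delta\|$. Finally, $9\sqrt\ell\,R-R^2/4\le81\ell$. ∎

We now prove the theorem.

*Step 1: reduction to normal means.* Let $\beta=\mathrm E(x_1y_1)$, which lies in the range of $\Pi$. The prediction error of any vector $v$ is $\sigma_y^2-\|\beta\|^2+\|v-\beta\|^2$. Define

$$
w=\frac{X^\top y}{n+1},\qquad \nu=\frac{\|y\|}{n+1},\qquad M_k=\frac{(n+1)N_k}{\|y\|^2},\qquad P=I-\Pi .
$$

By Lemma A.1, $\hat\beta_k=M_kw$. Also $\nu^2\|M_k\|=\omega_k/(n+1)$.

The matrix $XP$ is independent of $(X\Pi,y)$. Given $(X\Pi,y)$, the vector $\xi=PX^\top u$ is $\mathcal N(0,P)$ and is independent of $(I-uu^\top)XP$. Conditionally on $\mathcal G=\sigma(X\Pi,y,G)$, we therefore have

$$
w=\nu(m+\xi),\qquad \xi\sim\mathcal N(0,P),
$$

where $\nu$, $m=\Pi w/\nu$ and all the matrices $B_k$ are $\mathcal G$-measurable.

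Apply Lemma A.2 conditionally to each space $\mathrm{span}(B_k,B_j)$. With probability at least $1-K^2e^{9-\ell}=1-\delta$, its conclusion holds for all the differences $M_k-M_j$.

*Step 2: the optimality inequality.* Put $\pi_k=410\,\ell\nu^2\|M_k\|$. Since $\mathrm{tr}J_k=\mathrm{tr}N_k-2\|\hat\beta_k\|^2$, the criterion (5.1) equals, up to a constant,

$$
\tfrac12\|\hat\beta_\theta\|^2+\sum_k\theta_k\big\{\tfrac12\|\hat\beta_k\|^2-2w^\top\hat\beta_k+2\nu^2\mathrm{tr}M_k+\pi_k\big\}.
$$

First-order optimality gives $Q(e_j)\ge Q(\hat\theta)+\frac12\|\hat\beta_j-\hat\beta_{\hat\theta}\|^2$ for every $j$. Expanding the squares, this becomes

$$
\|\hat\beta_{\hat\theta}-\beta\|^2-\|\hat\beta_j-\beta\|^2\le\sum_k\hat\theta_k\,E_{kj}, \tag{A.6}
$$

where, with $\Delta=M_k-M_j$,

$$
E_{kj}=2(w-\beta)^\top\Delta w-2\nu^2\mathrm{tr}\Delta-\tfrac12\|\Delta w\|^2+\pi_j-\pi_k .
$$

*Step 3: bounding $E_{kj}$.* Write $w-\beta=\nu\xi+(\Pi w-\beta)$. Since $\zeta=\|\Pi w-\beta\|$,

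$$
2(\Pi w-\beta)^\top\Delta w\le4\zeta^2+\tfrac14\|\Delta w\|^2 .
$$

Since $M_k$ is positive semidefinite, $-\mathrm{tr}(\Pi\Delta)\le s\|M_j\|$. Hence

$$
E_{kj}\le\nu^2\big\{2\Lambda(\Delta)-\tfrac14R(\Delta)^2\big\}+2s\nu^2\|M_j\|+4\zeta^2+\pi_j-\pi_k .
$$

On the event from Step 1, the first term is at most $81\ell\nu^2+\pi_k+\pi_j$. Thus

$$
E_{kj}\le81\ell\nu^2+(820\ell+2s)\nu^2\|M_j\|+4\zeta^2 .
$$

Substituting in (A.6) and minimizing over $j$ proves the oracle inequality. Finally,

$$
\mathrm E\zeta^2=\frac{n\{\mathrm E(y_1^2\|\Pi x_1\|^2)-\|\beta\|^2\}+\|\beta\|^2}{(n+1)^2}\le\frac{\mathrm E(y_1^2\|\Pi x_1\|^2)}n. \qquad ∎
$$

### A.4 Proof of Corollary 5.1

After whitening, Theorem 5.1 applies with $s=1$. Let $j$ attain the minimum in the corollary. Comparison with the null model gives $\mathrm{ErrR}_{X,y}(\hat\beta_j)\le\sigma_y^2$. It follows that $\|\hat\beta_j-\beta\|_\Sigma\le\|\beta\|_\Sigma$, and so $\|\hat\beta_j\|_\Sigma^2\le4\sigma_y^2$.

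We claim that $\omega_j\le C\kappa\sigma_y^2$ with high probability. This is trivial if $p_j=0$. If $p_j\ge n$, then (3.6) gives

$$
\omega_j\le\|\Sigma\|\|\hat\beta_j\|^2+\|\hat\beta_j\|_\Sigma^2\le4(\kappa+1)\sigma_y^2 .
$$

For the remaining case, fix any candidate subset $S$ of size $1\le p\le n-\ell$. Put $Z=X_S\Sigma_S^{-1/2}$, $q=n-p+1$ and $\tau^2=\mathrm{Var}(y_1\mid x_{1,S})$. Normal regression theory gives

$$
\|r\|^2\sim\tau^2\chi^2_{q-1},\qquad \mathrm{ErrR}_{X,y}=\tau^2\,\frac{Y_1+Y_2}{Y_2},
$$

where $Y_1\sim\chi_p^2$ and $Y_2\sim\chi^2_q$ are independent. We have $\ell\le q$ and $\ell\le n/16$. By (F2) and (F3), outside an event of probability at most $4e^{-\ell}$,

$$
\|r\|^2\le5q\tau^2,\qquad Y_2\le5q,\qquad Y_1+Y_2\ge n/2,\qquad \|Z^+\|\le e^2\sqrt n/q .
$$

These inequalities imply

$$
\|\Sigma^{1/2}T\Sigma^{1/2}\|=\|r\|^2\|Z^+\|^2\le5e^4\tau^2n/q\le50e^4\,\mathrm{ErrR}_{X,y}.
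$$

By a union bound, this holds for all such candidates outside an event of probability at most $4Ke^{-\ell}$. In particular, $\omega_j\le(50e^4+4)\sigma_y^2$ when $p_j\le n-\ell$, which proves the claim.

Next, $\|y\|^2\le5n\sigma_y^2$ except with probability $e^{-\ell}$. In whitened coordinates, the single coordinate of $y_i\Pi x_i$ is a Gaussian quadratic form whose operator and Frobenius norms are at most $\sigma_y$. By (F2), except with probability $2e^{-\ell}$,

$$
\zeta\le\frac{\sigma_y(2\sqrt{n\ell}+2\ell+1)}{n+1}\le3\sigma_y\sqrt{\ell/n}.
$$

The additional failure probability is at most $(4K+3)e^{-\ell}\le\delta$. Substitution in Theorem 5.1 completes the proof. ∎

### A.5 Proof of Theorem 6.1

Gaussian integration by parts gives $\beta:=\mathrm E(x_1y_1)=\mathrm Eg_1$. With this $\beta$, equation (2.2) holds for linear predictors.

The map $(X,\varepsilon)\mapsto(X,y)$ is a $C^1$ diffeomorphism, so the argument of Section A.1 applies to $U=y\hat\beta^\top$. The derivative of $y_i$ in $x_i$ is now $g_i$. By Euler's identity, $\sum_iy_i\,\partial\hat\beta/\partial y_i=\hat\beta$. Hence

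$$
\mathcal D(U)=y^\top X\hat\beta-\mathrm{tr}J-(n+1)\beta^\top\hat\beta-\mathcal R,
$$

where

$$
\mathcal R=\sum_i(g_i-\beta)^\top\hat\beta+\sum_iy_i(g_i-\beta)^\top\frac{\partial\hat\beta}{\partial y_i}.
$$

The vectors $g_i-\beta$ are independent and centered. The Cauchy–Schwarz inequality therefore gives

$$
\mathrm E|\mathcal R|\le(nV_0\,\mathrm E\|\hat\beta\|^2)^{1/2}+(nV_1\,\mathrm E\|\partial\hat\beta/\partial y\|_F^2)^{1/2}.
$$

Thus $U$ and $\mathcal D(U)$ are integrable. By (A.1), the bias equals $-2\,\mathrm E\mathcal R/(n+1)$, and the bound follows. ∎

### A.6 Proof of Theorem 6.2

**(a)** We adapt the degree argument of Halmos (1946). Take $\hat\beta=\prod_iy_i$. Then

$$
\mathrm{ErrR}=1+\mathrm E\mu^2+(1+\mathrm E\mu^2)^n-2\,\mathrm E\{x\mu(x)\}\,(\mathrm E\mu)^n. \tag{A.7}
$$

Suppose that a statistic $F$ is unbiased and has finite variance under $\mu=0$. Put $F_v(X)=\mathrm E_\varepsilon F(X,v+\varepsilon)$. Apply the Cauchy–Schwarz inequality to the normal likelihood ratio. This shows that $F_v(X)$ is continuous in $v$ for almost every $X$, and that it has an integrable envelope when $v$ ranges over a bounded set. Unbiasedness therefore extends to almost everywhere limits of uniformly bounded smooth functions. In particular, it holds for

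$$
\mu_{m,\theta}(x)=1\{x>0,\ mx-\lfloor mx\rfloor<\theta\},\qquad \theta\in[0,1].
$$

For these functions,

$$
\mathrm EF=\sum_{v\in\{0,1\}^n}\mathrm E\Big[F_v(X)\prod_i1\{\mu_{m,\theta}(x_i)=v_i\}\Big].
$$

As $m\to\infty$, $\mu_{m,\theta}$ converges weak-* in $L^\infty$ to $\theta1\{x>0\}$. The products also converge weak-*, because they are bounded and product functions span a dense subspace of $L^1$. Hence $\mathrm EF$ converges to a polynomial in $\theta$ of degree at most $n$.

On the other hand, $\mathrm E\mu=\mathrm E\mu^2\to\theta/2$ and $\mathrm E\{x\mu(x)\}\to\theta/\sqrt{2\pi}$. So (A.7) converges to a polynomial of degree exactly $n+1$, a contradiction.

**(b)** It suffices to treat $d=n+1$, since further coordinates can be taken independent standard normal and integrated out. Let $\hat\beta$ be the vector of signed maximal minors of $X$, so that $x_*^\top\hat\beta$ is the determinant of $X$ with the row $x_*^\top$ appended. Then $\mathrm{ErrR}=1+d!\det\Sigma$. An unbiased estimate, averaged over $y$ and rescaled, would give a statistic $F(X)$ with $\mathrm E_\Sigma F=\det\Sigma$ for all $\Sigma$.

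Let $\partial$ be the symmetric matrix of operators $\partial_{jl}=\frac12(1+1_{\{j=l\}})\,\partial/\partial\Sigma_{jl}$. The density of $X$ has Fourier transform $\exp\{-\frac12\mathrm{tr}(\Sigma\,\Xi^\top\Xi)\}$, where $\Xi\in\mathbb R^{n\times d}$. The operator $\det(\partial)$ multiplies this transform by $\det(-\frac12\Xi^\top\Xi)$, which is zero because $n<d$. It therefore annihilates the density.

Differentiation under the integral is valid in the interior of an exponential family, so $\det(\partial)\,\mathrm E_\Sigma F=0$. But the symmetric Cayley identity (Gårding, 1948) states that

$$
\det(\partial)(\det\Sigma)^a=\prod_{j=0}^{d-1}\Big(a+\frac j2\Big)\,(\det\Sigma)^{a-1},
$$

which is nonzero at $a=1$. This is a contradiction. ∎

## Appendix B. Examples

### B.1 Example 3.1

For $\lambda>0$, differentiating the normal equations gives

$$
\frac{\partial\hat\beta}{\partial x_{il}}=A(e_lr_i-x_i\hat\beta_l). \tag{B.1}
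$$

Multiplying by $y_i$ and summing over $i$ yields $J=(y^\top r)A-AX^\top y\,\hat\beta^\top=T-\hat\beta\hat\beta^\top$. Substitution in (3.3) gives (3.5). The estimator is smooth, and $\|\hat\beta\|^2$, $\|T\|$ and $|y^\top X\hat\beta|$ are bounded by constant multiples of $\|y\|^2$. Hence it is regular.

Now let $\lambda=0$ and $Z=XW$. Where $Z$ has full rank, the ridge estimator extends smoothly to $\lambda=0$, so the formula for $J$ passes to the limit. For $p\ge n$, equation (3.6) follows from

$$
r=\lambda(ZZ^\top+\lambda I)^{-1}y,\qquad \lambda(Z^\top Z+\lambda I)^{-1}\to I-Z^+Z .
$$

Suppose that $|n-p|\ge2$. The rank-deficient designs form a closed algebraic set of codimension at least three, so almost every line parallel to a coordinate axis avoids them. Off this set, $\hat\beta$ and its first derivatives are bounded by $C(1+\|y\|)(1+\|Z^+\|^2)$.

By (F3), $\|Z^+\|$ has finite moments of every order below three. The preceding bound is therefore locally integrable. Absolute continuity on almost every line then gives $\hat\beta\in W^{1,1}_{\rm loc}$.

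The remaining moment conditions follow from $\mathrm E\{\|y\|^2(1+\|Z^+\|^2)\}<\infty$. This holds by independence for the $\varepsilon$ part of $y$, and by Hölder's inequality for the $X\beta$ part.

### B.2 Example 3.2

Strong convexity makes $\hat\beta_\alpha$ locally Lipschitz in $(X,y)$. On the set where it has a given support and signs, it agrees with the smooth function $A\{X^\top y-\alpha\,\mathrm{sign}(\hat\beta_\alpha)\}$. The two derivatives agree almost everywhere on that set. Thus (B.1) holds almost everywhere, and

$$
J=(y^\top r)A-AX^\top y\,\hat\beta_\alpha^\top,\qquad \frac{\partial\hat\beta_\alpha}{\partial y}=AX^\top .
$$

It follows that $c(\alpha)=y^\top X\hat\beta_\alpha-\mathrm{tr}(\Sigma J)$. The relation $\hat\beta_\alpha(X,ty)=t\,\hat\beta_{\alpha/t}(X,y)$ then gives $\mathcal Sb=\int_0^1t^nc(\alpha/t)\,dt$.

Comparing the objective with its value at zero gives $\|r\|\le\|y\|$ and $\|\hat\beta_\alpha\|\le\|y\|/\sqrt{n\eta}$. Moreover, $\|A\|\le1/(n\eta)$ and $\|AX^\top\|\le1/\sqrt{n\eta}$. These inequalities prove regularity, and for $\Sigma=I$ they give the value of $L$ stated in Section 4. They also bound $U$ and its derivatives by $C(1+\|y\|^2)$, so the integrability condition of Theorem 4.1 holds when $\mathrm Ey_1^4<\infty$.
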